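# The Price of Gambling-Based Confidence Sequences in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gambling is the standard way to construct a confidence sequence (CS) for a bounded mean. The resulting CSs remain valid under martingale dependence, and for scalar i.i.d. data this robustness is known to cost little. This paper shows that in high dimension it can cost a factor almost linear in the dimension. For observations in the probability simplex with $K$ vertices, we construct a CS that is valid for every i.i.d. process and, on a family of laws, has relative volume at most $\varepsilon^K$ after a constant number of observations. On the same family, every martingale-valid CS can still have relative volume $(1-\varepsilon)^K$ after $\Omega(K/\log K)$ observations. The construction uses a Bell inequality, which independent observations obey and a fair game can violate. The gap is tight up to a logarithmic factor, and the universal portfolio gives the matching upper bound. For excluding a single candidate mean on a general $d$-dimensional domain, the gap is $\Omega(d)$. For well-centered candidates, we give a gambling strategy that is within a factor $O(d^{3/4})$ of an oracle, and this exponent is optimal.

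## 1 Introduction

A confidence sequence (CS) covers an unknown parameter at all times simultaneously. For the mean of bounded observations, the leading construction bets against each candidate mean and discards the candidate once the wealth is large (Waudby-Smith & Ramdas, 2024; Orabona & Jun, 2024). Ryu & Wornell (2024) extended it to vectors through the horse race and Cover's (1991) universal portfolio, and judged the resulting sets by their volume in small samples. Later multivariate constructions include Denoodt et al. (2026) and Li & Tseng (2026).

These CSs need only a constant conditional mean, although the data are often i.i.d. The available evidence suggests that little is lost by ignoring independence. For scalars, betting is optimal among sequential e-value procedures (Clerico, 2024), nearly attains lower bounds proved for i.i.d. data (Shekhar & Ramdas, 2023), and can attain Gaussian efficiency (Martinez-Taboada & Ramdas, 2026). Independence can remove a logarithmic term from the threshold (Ming et al., 2026). In testing one convex set of laws against another, adaptive dependence does not change the error exponents (Brandão et al., 2020).

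The goal of this paper is to determine how much gambling loses for vectors. We show that the loss in sample size can be of order $K/\log K$ for probability vectors with $K$ coordinates, and of order $d$ on a general domain in $\mathbb R^d$. These lower bounds apply to every strategy, and indeed to every CS with the coverage guarantee of Ryu & Wornell (2024). The data in them are i.i.d., so the loss comes entirely from the obligation to cover other processes.

Related separations are known in other problems. Ramdas et al. (2022) showed that supermartingales are powerless for testing exchangeability, where the null does not restrict the law of a single observation. Canonne et al. (2023) and Blanc & Valiant (2025) compare oblivious and adaptive contamination, where the adversary edits a sample after seeing it. We are not aware of an earlier separation, growing with the dimension, between i.i.d. and martingale inference for a bounded mean.

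Section 2 gives the definitions and the Bell inequality. Section 3 contains the main separation and its converse. Section 4 treats general domains and introduces a strategy with sublinear dependence on the dimension. Section 5 concludes, and all proofs are in Appendix A.

## 2 Gambling and Independence

### 2.1 Preliminaries

Observations take values in a convex body $\mathcal Y\subset\mathbb R^d$. We view the probability simplex $\Delta^{K-1}$, with vertices $e_1,\dots,e_K$, as a body of dimension $d=K-1$. We write $\mathrm{vol}$ for volume, normalized so that $\mathrm{vol}(\mathcal Y)=1$.

Fix $\delta\in(0,1/4]$. Consider sets $C_t=C_t(Y^t)\subset\mathcal Y$, jointly measurable in the data and the point, and the requirement
$$\mathsf P\{\mu\in C_t\text{ for all }t\ge1\}\ge1-\delta .$$
The sequence is **i.i.d.-valid** if this holds for every i.i.d. process on $\mathcal Y$, with $\mu$ its mean. It is **martingale-valid** if this holds whenever $\mathsf E[Y_t\mid Y^{t-1}]=\mu$ for all $t$. We call such a process *fair at $\mu$*.

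For an interior point $m$, the set of *bets* is
$$\mathcal B_m=\{f\text{ affine}: f\ge0\text{ on }\mathcal Y,\ f(m)=1\}.$$
It is a compact convex set of dimension $d$. On the simplex it consists of the horse-race payoffs $f(y)=\sum_jb_jy_j/m_j$ with $b\in\Delta^{K-1}$.

A gambler chooses $f_t\in\mathcal B_m$ as a function of the past, and discards $m$ when $\prod_{i\le t}f_i(Y_i)\ge1/\delta$. Boundary points are kept. By Ville's inequality the resulting CS is martingale-valid. We write $C_t^{\mathsf{UP}}$ for the CS of the universal portfolio, whose wealth is the average of $\prod_{i\le t}f(Y_i)$ over the uniform distribution on $\mathcal B_m$.

The following quantity measures the advantage of a gambler who knows the law $Q$ of the data:
$$\gamma(Q,m)=\max_{f\in\mathcal B_m}\mathsf E_Q\,\frac{f(Y)-1}{f(Y)+1}.$$
For a maximizer $f$, the bet $g=(1+f)/2$ satisfies $\mathsf E_Q[1/g]=1-\gamma$. By Markov's inequality, repeating this bet excludes $m$ within $O(\gamma^{-1}\log(1/\delta))$ rounds with probability $1-\delta$. A version of the classical least-favorable-pair argument (see Birgé, 2013) shows that order $1/\gamma$ rounds are also necessary.

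**Proposition 1.** *If $\gamma(Q,m)\le1/(32n)$, then every i.i.d.-valid CS satisfies $\mathsf P_Q\{m\in C_n\}\ge1/2$.*

A gambler can therefore match any procedure against one known law. A separation must involve a family of laws.

### 2.2 A Bell Inequality for Independent Observations

Fix integers $s\le K$ and a prime $q\in[K,2K]$, and regard $[K]$ as a subset of the field $\mathbb F_q$. A *record* is a tuple
$$\omega=(u,v,\alpha,\beta)\in[s]\times[K]\times\mathbb F_q^{\,s}\times\mathbb F_q^{\,s},$$
and $v$ is its *category*. We say that $\omega$ *matches* $\omega'=(u',v',\alpha',\beta')$ if
$$\alpha(u')+\beta'(u)=vv'\quad\text{in }\mathbb F_q. \tag{1}$$

**Lemma 2.** *Let $\omega,\omega'$ be i.i.d. records such that $\mathsf P\{v\in S\}\le p$ for every set $S$ of $s$ categories. Then $\mathsf P\{\omega\text{ matches }\omega'\}\le\sqrt{2p}$.*

Matches between independent records thus certify that the distribution of the category is concentrated. The next lemma shows that the certificate can be issued without revealing anything about unseen categories.

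**Lemma 3.** *For every $S\subset[K]$ with $|S|\le s$, there is a law $\mathcal L_S$ on families of records $(\omega_v)_{v\in S}$, with $\omega_v$ of category $v$, such that:*

- *(a) (Matching) $\omega_v$ matches $\omega_w$ for all $v,w\in S$, including $v=w$.*
- *(b) (Consistency) For $T\subset S$, the marginal of $\mathcal L_S$ on $T$ is $\mathcal L_T$.*

Equation (1) is the finite-field form (Buhrman & Massar, 2005) of the game of Clauser et al. (1969), and Lemma 2 uses the standard Cauchy–Schwarz bound on its classical value. The laws in Lemma 3 are built from the boxes of Popescu & Rohrlich (1994). The idea that isolation permits proof without disclosure is due to Ben-Or et al. (1988). Here independent observations play the role of the isolated provers.

## 3 Probability-Vector-Valued Observations

For one-hot observations, a constant conditional mean forces independence, so the two notions of validity coincide. We show that they differ greatly for observations within distance $K^{-5}$ of the vertices.

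### 3.1 Bell-Test CS

We encode a record as the *codeword*
$$y(\omega)=(1-\zeta)e_v+\zeta z(\omega),\qquad \zeta=K^{-5}, \tag{2}$$
where $z$ is a fixed injection from records into $\Delta^{K-1}$. A pair of observations *passes* if both are codewords and the first record matches the second.

Given $\varepsilon\in(0,1/2)$, set
$$b=\min\{\delta,\varepsilon^2/48\},\quad L=32/\varepsilon^2,\quad s=\Big\lfloor\frac{bK}{16L}\Big\rfloor,\quad k=\lceil2b^{-2}\log(1/\delta)\rceil,$$
and $n=2k+1$. Note that $n$ does not depend on $K$.

We define two CSs, $C^\star$ and $C^\circ$. Both equal the whole simplex before time $n$. They remain so unless $Y_1$ is a codeword and the pairs $(Y_{2i},Y_{2i+1})$, $1\le i\le k$, all pass. In that case, let $X_1$ be the category of $Y_1$, and for $t\ge n$ put
$$C_t^\star=\Big\{m:\sum_{j:\,m_j<L/K}m_j\le3b\Big\},\qquad C_t^\circ=\Big\{m:m_{X_1}\ge \frac LK\Big\}. \tag{3}$$
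Let $\mathcal Q$ be the family of laws supported on a set of codewords in which every ordered pair passes. Under any $Q\in\mathcal Q$, the two CSs take the form (3) almost surely.

**Theorem 4 (Separation).** *Pick any $\varepsilon\in(0,1/2)$ and $\delta\in(0,1/4]$. There is $c>0$ such that the following hold for all sufficiently large $K$.*

- *(a) (Validity) $C^\star$ and $C^\circ$ are i.i.d.-valid on $\Delta^{K-1}$, and $C^\circ$ is convex.*
- *(b) (Small volume) Under every $Q\in\mathcal Q$, $\mathrm{vol}(C_n^\star)\le\varepsilon^K$ almost surely.*
- *(c) (Lower bound) Let $N=\lfloor cK/\log K\rfloor$. For every martingale-valid CS, there is $Q\in\mathcal Q$ under which, with probability at least $1-\delta-\varepsilon$,*
$$\mathrm{vol}(C_N)\ge(1-\varepsilon)^K\qquad\text{and}\qquad\inf_{m\in C_N}m_{X_1}<\varepsilon\,\frac LK .$$

The set $C_n^\star$ is not convex. The second conclusion in (c) shows that a separation persists among convex CSs: after $N$ observations, the gambler's lower confidence bound for $\mu_{X_1}$ is still $1/\varepsilon$ times smaller than the one $C^\circ$ gives after $n$.

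The construction needs only polynomial precision. There are at most $K^2(2K)^{K/2}$ records, and at least $K^{K-1}$ probability vectors with entries in $K^{-2}\mathbb Z$. The codewords can therefore be chosen with entries in $K^{-7}\mathbb Z$.

The idea of (c) is as follows. By Lemma 3(b), a process with memory can attach matching records to any sequence of at most $s$ categories. The records thus carry no evidence against a fair process, and a martingale-valid CS must rely on the categories. These cannot distinguish a sparse mean from a nearly uniform random point of the simplex in fewer than order $K/\log K$ rounds.

### 3.2 Universal-Portfolio CS

The next result shows that the gap cannot be much larger. It holds on every domain, and its proof uses standard tools.

**Theorem 5 (UP CS).** *There is a universal constant $C$ with the following property. Let $Q$ be a law on a convex body in $\mathbb R^d$, and let $N\ge Cn\,(d\log(2n)+\log(1/\delta))$. With probability at least $1-\delta$, every interior point $m\in C_N^{\mathsf{UP}}$ satisfies $\gamma(Q,m)\le1/(32n)$. On this event, for every i.i.d.-valid CS:*

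- *(a) (Exclusion) $C_N^{\mathsf{UP}}$ excludes every interior $m$ with $\mathsf P_Q\{m\notin C_n\}>1/2$.*
- *(b) (Volume) $\mathrm{vol}(C_N^{\mathsf{UP}})\le2\,\mathsf E_Q\,\mathrm{vol}(C_n)$.*

For the constant $n$ of Theorem 4, the number of observations a gambler needs in the worst case therefore lies between orders $K/\log K$ and $K$.

## 4 General Bounded Observations

### 4.1 Excluding a Single Candidate

Theorem 4 concerns the confidence set as a whole. On general domains, the loss already occurs in testing one given mean. It is then linear in the dimension, and it occurs at every sample size.

**Theorem 6.** *For every $\delta\in(0,1/4]$ there is $c>0$ such that, for all sufficiently large $d$ and all $n\ge2$, there are a polytope $\mathcal Y\subset\mathbb R^d$, an interior point $m$, and a family $\mathcal Q$ of laws on $\mathcal Y$ with the following properties.*

- *(a) Some i.i.d.-valid CS excludes $m$ at time $n$ with probability at least $0.99$ under every $Q\in\mathcal Q$.*
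- *(b) For every martingale-valid CS, there is $Q\in\mathcal Q$ under which $m$ is retained through time $cdn$ with probability at least $1-2\delta$.*

By Theorem 5(a), this is tight up to a factor $O(\log n)$. For bounded $n$ it is tight up to a constant.

### 4.2 Fractional-Kelly CS

The domain in Theorem 6 is very asymmetric about $m$, and we now show that this is necessary. Call $m$ *$\kappa$-balanced* if $m-(y-m)/\kappa\in\mathcal Y$ for all $y\in\mathcal Y$. The center of a symmetric body is $1$-balanced. Every point of $[0.1,0.9]^d$ is $9$-balanced in $[0,1]^d$.

Translate so that $m=0$. By John's theorem, we can choose linear coordinates in which
$$d^{-1/2}B\subset\mathrm{conv}(\mathcal Y\cup-\mathcal Y)\subset B, \tag{4}$$
where $B$ is the Euclidean unit ball. The gambler watches for $2N$ rounds and computes
$$V=I+\sum_{i=1}^NY_iY_i^\top,\qquad S=\sum_{i=N+1}^{2N}Y_i,\qquad \lambda=\frac{c_0\,V^{-1}S}{\sqrt{d+S^\top V^{-1}S}},$$
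with $c_0=10^{-5}$. The gambler then repeats the bet $1+\lambda^\top y$ for $N$ rounds. Since $V\succeq I$, we have $|\lambda^\top y|\le c_0$ on $\mathcal Y$, so this is a legal bet. It is the estimated Kelly bet $V^{-1}S$, scaled by a fraction of order at most $d^{-1/2}$.

**Theorem 7 (Fractional-Kelly CS).** *There are universal constants $C,c>0$ such that the following hold, with $\ell=\log(e/\delta)$.*

- *(a) (Upper bound) Suppose that $m$ is $\kappa$-balanced and*
$$N\ge\frac{C\kappa\,(d^{3/4}\sqrt\ell+\ell^2)}{\gamma(Q,m)}.$$
*Then the strategy excludes $m$ at time $3N$ with probability at least $0.9$ under $Q$.*
- *(b) (Optimality) Let $\mathcal Y$ be the $\ell_1$ unit ball, let $d$ be sufficiently large, and let $N=\lfloor d/4\rfloor$. For every i.i.d.-valid CS, there is a law $Q$ with $N\ge cd^{3/4}/\gamma(Q,0)$ and $\mathsf P_Q\{0\in C_N\}\ge1/2$.*

By Proposition 1, for fixed $\delta$ a gambler loses at most a factor $O(\kappa d^{3/4})$ against any i.i.d.-valid procedure. Guarantees derived from portfolio regret, such as Theorem 5, are linear in $d$.

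The exponent $3/4$ appears in Hellinger closeness testing of two discrete distributions (Diakonikolas & Kane, 2016), which corresponds to laws on the vertices of the $\ell_1$ ball. Part (b) is a version of their lower bound. Part (a) extends the rate to arbitrary laws and domains, with martingale validity. Its use of inner products between independent samples follows high-dimensional mean tests (Bai & Saranadasa, 1996).

## 5 Concluding Remarks

For bounded vectors, validity under a constant conditional mean can cost a factor nearly proportional to the dimension. No choice of strategy avoids this cost, and the universal portfolio is within logarithmic factors of the best worst-case guarantee.

Our hard laws are specially designed and our constants are large. We do not claim that typical data exhibit the gap, and it would be useful to identify natural classes of laws that do not. Two quantitative questions also remain open. One is the logarithmic factor between Theorems 4 and 5. The other is whether $d^{3/4}$ remains the right loss for balanced candidates when the competitor is a single i.i.d.-valid CS instead of an oracle that knows the law.

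## References

- Bai, Z. and Saranadasa, H. Effect of high dimension: by an example of a two sample problem. *Statist. Sinica*, 1996.
- Ben-Or, M., Goldwasser, S., Kilian, J., and Wigderson, A. Multi-prover interactive proofs: how to remove intractability assumptions. *STOC*, 1988.
- Birgé, L. Robust tests for model selection. *IMS Collections*, 2013.
- Blanc, G. and Valiant, G. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.
- Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Mach. Learn.*, 1999.
- Brandão, F., Harrow, A., Lee, J., and Peres, Y. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*, 2020.
- Buhrman, H. and Massar, S. Causality and Tsirelson's bounds. *Phys. Rev. A*, 2005.
- Canonne, C., Hopkins, S., Li, J., Liu, A., and Narayanan, S. The full landscape of robust mean testing. *FOCS*, 2023.
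- Clauser, J., Horne, M., Shimony, A., and Holt, R. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.*, 1969.
- Clerico, E. On the optimality of coin-betting for mean estimation. arXiv preprint, 2024.
- Cover, T. M. Universal portfolios. *Math. Financ.*, 1991.
- Denoodt, F., Hess, S., Vanschoren, J., and Naesseth, C. A. On the tightness and computational tractability of higher-dimensional confidence sequences. arXiv:2610.03727, 2026.
- Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- Li, Y.-H. and Tseng, W.-F. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
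- Martinez-Taboada, D. and Ramdas, A. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.
- Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
- Orabona, F. and Jun, K.-S. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 2024.
- Popescu, S. and Rohrlich, D. Quantum nonlocality as an axiom. *Found. Phys.*, 1994.
- Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.
- Ryu, J. J. and Wornell, G. W. Gambling-based confidence sequences for bounded random vectors. *ICML*, 2024.
- Shekhar, S. and Ramdas, A. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547, 2023.
- Valiant, G. and Valiant, P. Estimating the unseen. *STOC*, 2011.
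- Waudby-Smith, I. and Ramdas, A. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.
- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Deferred Proofs

### A.1 Proof of Proposition 1

Let $f$ attain $\gamma=\gamma(Q,m)$, and put $g=(1+f)/2\ge1/2$. Then $f$ minimizes $\mathsf E_Q[2/(1+f)]$ over $\mathcal B_m$, with value $\mathsf E_Q[1/g]=1-\gamma$. The first-order condition gives, for every $f'\in\mathcal B_m$,
$$\mathsf E_Q[f'/g^2]\le\mathsf E_Q[f/g^2]=\mathsf E_Q[(2g-1)/g^2]\le1. \tag{5}$$

Put $w=\mathsf E_Q[g^{-2}]$ and $x=\mathsf E_Q[(Y-m)g^{-2}]$. By (5), $w+\lambda^\top x\le1$ whenever $1+\lambda^\top(y-m)$ is a bet. In particular $w\le1$.

If $w=1$, then $x=0$, because every sufficiently small $\lambda$ defines a bet. If $w<1$, then every bet is nonnegative at $z=m-x/(1-w)$, so $z\in\mathcal Y$ by the separation theorem. In both cases the measure $g^{-2}Q$, with an atom of mass $1-w$ added at $z$ if needed, is a law $P$ on $\mathcal Y$ with mean $m$.

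The Hellinger affinity of $P$ and $Q$ is at least $\mathsf E_Q[1/g]=1-\gamma$. Hence
$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt{1-(1-\gamma)^{2n}}\le\sqrt{2n\gamma}\le1/4 .$$
Since $\mathsf P_P\{m\in C_n\}\ge3/4$, the claim follows. ∎

### A.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\pi_u=\max_j\mathsf P\{v=j\mid u\}$. The maximizing categories, one for each $u$, form a set of size at most $s$. Hence $\mathsf E\,\pi_u\le p$.

Condition on $u,u'$, and write $a=\alpha(u')$ and $a'=\beta'(u)$. The pairs $(v,a)$ and $(v',a')$ are conditionally independent. Let $(v'',a'')$ be a further independent copy of $(v',a')$. By Cauchy–Schwarz,
$$\mathsf P\{a+a'=vv'\}^2\le\mathsf P\{a+a'=vv',\ a+a''=vv''\}.$$
On the last event, either $v'=v''$ or $v=(a'-a'')/(v'-v'')$. These have probability at most $\pi_{u'}$ and $\pi_u$, respectively. The conditional probability of a match is thus at most $\sqrt{\pi_u+\pi_{u'}}$, and Jensen's inequality completes the proof. ∎

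*Proof of Lemma 3.* Choose a uniformly random injection $v\mapsto u_v$ from $S$ into $[s]$. Then choose $(\alpha_v,\beta_v)_{v\in S}$ uniformly among the solutions of
$$\alpha_v(u_w)+\beta_w(u_v)=vw\qquad(v,w\in S).$$
By injectivity, different equations involve disjoint pairs of variables. Solutions therefore exist, and (a) holds.

An equation with $v\notin T$ or $w\notin T$ involves at most one variable of the records in $T$. It leaves that variable uniform and independent of the other variables of those records. The restriction of a uniform injection to $T$ is uniform, so (b) holds. ∎

### A.3 Proof of Theorem 4

**Validity.** Consider any i.i.d. law with mean $\mu$, and take $K$ large enough that $\zeta\le b$. Call a category $j$ *light* if $\mu_j<L/K$. Let $p_0$ be the probability that an observation is not a codeword. Let $p_1$ be the probability that it is a codeword of a light category.

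We claim that if $\max\{p_0,p_1\}\ge b$, then a pair fails with probability at least $b^2/2$. This is clear if $p_0\ge b$, so suppose that $p_1\ge b$. By (2), the codewords of a light category $j$ have total probability at most $\mu_j/(1-\zeta)\le2L/K$. Conditionally on the observation being a light codeword, any $s$ categories therefore have probability at most $2sL/(Kb)\le1/8$. By Lemma 2, two independent light codewords match with probability at most $1/2$. This proves the claim.

In this case, all $k$ pairs pass with probability at most $(1-b^2/2)^k\le\delta$. Both CSs then cover $\mu$ with probability at least $1-\delta$.

If instead $p_0,p_1<b$, then the light coordinates of $\mu$ sum to at most $p_0+p_1+\zeta\le3b$, so $C^\star$ always covers $\mu$. Also, $C^\circ$ can miss $\mu$ only if $Y_1$ is a light codeword, which has probability $p_1<\delta$. This proves (a).

**Small volume.** A probability vector has at most $K/L\le K/2$ coordinates of size at least $L/K$. Every point of the first set in (3) therefore has $r=\lceil K/2\rceil$ coordinates whose sum is at most $3b$.

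For a uniform point of the simplex, the sum of $r$ given coordinates is distributed as the $r$th smallest of $K-1$ independent uniform variables on $[0,1]$. It is at most $3b$ with probability at most $2^K(3b)^{K/2}$. A union bound over the sets of coordinates gives volume at most $(48b)^{K/2}\le\varepsilon^K$. This proves (b).

**Lower bound.** We use the following lemma, proved in Section A.4.

**Lemma 8.** *Fix $\eta\in(0,1/2)$. For every sufficiently small $c>0$, there are random vectors $m,w\in\Delta^{K-1}$ such that, as $K\to\infty$:*

- *(i) $m=(1-\theta)U+\theta h$, where $\theta\in[0,1]$, $h\in\Delta^{K-1}$, the vector $U$ is uniform on the simplex and independent of $(\theta,h)$, and $\mathsf P\{\theta\le\eta\}\to1$.*
- *(ii) With probability tending to one, $w$ has at most $\eta K$ nonzero coordinates.*
- *(iii) The unconditional laws of $N=\lfloor cK/\log K\rfloor$ conditionally i.i.d. draws from $m$ and from $w$ have total variation distance $o(1)$.*

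Apply the lemma with $\eta=b/(32L)\le\varepsilon/8$ and $c\le\varepsilon/4$. For large $K$ we have $\eta K\le s$ and $N\le s$.

*Step 1: labelling.* Given categories $x_1,\dots,x_N$, attach records to them sequentially. A repeated category keeps its record. A new category $x_t$ receives a record drawn from $\mathcal L_{\{x_1,\dots,x_t\}}$, conditioned on the earlier records. Write $\Phi(x^N,\xi)$ for the resulting sequence of codewords, where $\xi$ is an independent random seed.

By Lemma 3(b), for any $S\supset\{x_1,\dots,x_N\}$ with $|S|\le s$, the output has the same law as if all records had been drawn from $\mathcal L_S$ in advance.

*Step 2: a fair process.* Fix $m$ with $\min_jm_j\ge K^{-3}$, and let $X_1,\dots,X_N$ be i.i.d. from $m$. Put $r=K^{-2}$. Let $\bar y$ be the conditional mean of the next codeword of $\Phi(X^N,\xi)$ given the earlier ones. By (2), $\bar y_j\le m_j+\zeta$, and so
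$$m_j-(1-r)\bar y_j\ge rm_j-\zeta\ge0 .$$
Hence $y^\dagger=(m-(1-r)\bar y)/r$ lies in the simplex.

Consider the process that outputs the next codeword with probability $1-r$ and outputs $y^\dagger$ with probability $r$. After the second option has occurred, or after time $N$, it outputs $m$ forever. This process is fair at $m$. It agrees with $\Phi(X^N,\xi)$ except with probability $Nr\le1/K$.

Write $D(x^N,\xi)=C_N(\Phi(x^N,\xi))$. Martingale validity gives
$$\mathsf P\{m\in D(X^N,\xi)\}\ge1-\delta-1/K.$$

*Step 3: a random mean.* Now draw $m$ as in Lemma 8, and write $D=D(X^N,\xi)$. Since $\mathsf P\{\min_jU_j<2K^{-3}\}\le2/K$, Step 2 gives
$$\mathsf P\{m\in D,\ \theta\le\eta\}\ge1-\delta-o(1). \tag{6}$$

Given $(\theta,h)$ with $\theta\le\eta$, the vector $m$ has density at most $(1-\eta)^{-K}$ with respect to $\mathrm{vol}$. It is independent of $\xi$. A union bound over the $K^N\le e^{\varepsilon K/4}$ values of $x^N$ gives
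$$\mathsf P\{m\in D,\ \mathrm{vol}(D)<(1-\varepsilon)^K,\ \theta\le\eta\}\le e^{\varepsilon K/4}\Big(\frac{1-\varepsilon}{1-\eta}\Big)^K=o(1). \tag{7}$$

Next put $a=\varepsilon L/K$. Since $m_j\le2\max\{U_j,\theta h_j\}$, we have
$$m_j\mathbb 1\{m_j\ge a\}\le4U_j^2/a+2\theta h_j.$$
Summing over $j$ and using $\mathsf E\sum_jU_j^2=2/(K+1)$ gives
$$\mathsf P\{m_{X_1}\ge a,\ \theta\le\eta\}\le\frac8{\varepsilon L}+2\eta\le\frac\varepsilon2. \tag{8}$$
By (6)–(8), both conclusions of (c) hold with probability at least $1-\delta-\varepsilon/2-o(1)$.

*Step 4: transfer to $\mathcal Q$.* The event in (c) depends only on $(X^N,\xi)$. By Lemma 8(iii), the same bound holds when $X^N$ is drawn from $w$.

Suppose that the support $S$ of $w$ has size at most $s$, which has probability $1-o(1)$. By Step 1, $\Phi(X^N,\xi)$ can then be generated by first drawing $(\omega_v)_{v\in S}\sim\mathcal L_S$ and then sampling i.i.d. from the law that puts mass $w_v$ on $y(\omega_v)$. By Lemma 3(a), this law belongs to $\mathcal Q$. Averaging shows that some $Q\in\mathcal Q$ satisfies (c). ∎

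### A.4 Proof of Lemma 8

We adapt the moment-matching method for support-size estimation (Valiant & Valiant, 2011; Wu & Yang, 2019). Matching Lévy measures allows one of the two priors to stay close to uniform in the sense of (i).

**A signed measure.** Put $R=\lceil\log K\rceil$, $A=4/\eta$, and $M=A+4AR^2/\eta$. Let $\phi$ be a polynomial of degree at most $R$. By the extremal property of the Chebyshev polynomial $T_R$,
$$\max_{[0,A]}|\phi|\le T_R\Big(1+\frac{\eta}{2R^2}\Big)\max_{[A,M]}|\phi|\le(1+\eta)\max_{[A,M]}|\phi|.$$
Here we used $T_R(1+x)\le\cosh(R\sqrt{2x})\le e^{R^2x}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[A,M]$ such that
$$\int\phi\,d\nu=\int_0^A\phi(x)e^{-x}\,dx$$
for all such $\phi$, with total variation at most $(1+\eta)(1-e^{-A})$. Its total mass is $1-e^{-A}$. Hence $\nu_-$ has mass at most $\eta/2$, and $\nu_+$ has mass at most $1+\eta/2$.

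Define measures on $(0,\infty)$ by
$$x\,\Lambda(dx)=e^{-x}dx+\nu_-(dx),\qquad x\,\Lambda'(dx)=e^{-x}\mathbb 1\{x>A\}dx+\nu_+(dx).$$
The signed measure $\sigma=x(\Lambda-\Lambda')$ is supported in $[0,M]$ and has total variation at most $3$. It annihilates all polynomials of degree at most $R$.

**The two vectors.** Independently for $j\in[K]$, let $W_j$ and $W'_j$ be the sums of the points of Poisson processes with intensities $\Lambda$ and $\Lambda'$. Put $m=W/\sum_jW_j$ and $w=W'/\sum_jW_j'$, with $w=e_1$ if the denominator vanishes.

The measure $e^{-x}dx/x$ is the Lévy measure of the standard exponential law. Thus $W_j=E_j+H_j$ with independent summands, where $E_j$ is standard exponential, $\mathsf EH_j\le\eta/2$, and $\mathrm{Var}\,H_j\le M=O(\log^2K)$. The vector $U=E/\sum_jE_j$ is uniform on the simplex and independent of $(\sum_jE_j,H)$. With $\theta=\sum_jH_j/\sum_jW_j$, Chebyshev's inequality gives (i).

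The mass of $\Lambda'$ is at most $3/A=3\eta/4$. The total number of points in the second construction is therefore Poisson with mean at most $3\eta K/4$, which gives (ii).

**The samples.** Put $\lambda=R/(20M)$, which is of order $1/\log K$. Let each point $x$ of the $j$th process emit a Poisson$(\lambda x)$ number of copies of the category $j$. For $k\ge1$, the numbers of points that emit exactly $k$ copies are independent Poisson variables with means
$$a_k=\int e^{-\lambda x}\frac{(\lambda x)^k}{k!}\,\Lambda(dx),$$
and similarly $a'_k$ for $\Lambda'$. Expanding the exponential gives
$$a_k-a_k'=\lambda\sum_{i\ge0}\frac{(-1)^i}{k!\,i!}\int(\lambda x)^{k-1+i}\,\sigma(dx).$$
The terms with $k-1+i\le R$ vanish. Since $2\lambda M=R/10$ and $l!\ge(l/e)^l$,
$$\sum_{k\ge1}|a_k-a_k'|\le3\lambda\sum_{l>R}\frac{(2\lambda M)^l}{l!}\le3\lambda\sum_{l>R}e^{-l}\le\frac{3\lambda}K .$$
The total variation distance between two Poisson laws is at most the difference of their means. The two vectors of category counts are thus within distance $3\lambda=o(1)$.

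List the copies in uniformly random order. Given the weights and the total count, the list is i.i.d. from $m$ or $w$, respectively. For small $c$ we have $N\le\lambda K/2$. With probability $1-o(1)$ the first list has at least $N$ entries, and hence so does the second. Taking the first $N$ entries proves (iii). ∎

### A.5 Proof of Theorem 5

Put $\gamma_0=1/(32n)$. For each interior $m$ with $\gamma=\gamma(Q,m)>\gamma_0$, take $g$ as in Section A.1 and put $h=1-1/g\in[-1,1)$. Let $\mathcal H$ be the set of these functions.

Each of them has $\mathsf Eh=\gamma$. The first inequality of (5), with $f'=1$, gives $\mathsf E[h(1-h)]\ge0$, so $\mathsf Eh^2\le\gamma$. Also $\log g=-\log(1-h)\ge h+h^2/4$.

We bound the probability of the event
$$\mathcal E=\Big\{\exists h\in\mathcal H:\ \sum_{i\le N}(h+h^2/4)(Y_i)\le N\gamma_0/4\Big\}$$
by symmetrization with an offset, as in Liang et al. (2015).

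Let $Y_1',\dots,Y_N'$ be an independent sample. For fixed $h$, the variable $h-h^2/4$ has mean at least $3\gamma/4$ and variance at most $2\gamma$. For large $C$ we have $N\gamma_0\ge64$, so Chebyshev's inequality gives $\sum_i(h-h^2/4)(Y_i')\ge N\gamma_0/2$ with probability at least $1/2$. Writing $h_i=h(Y_i)$ and $h_i'=h(Y_i')$, we obtain
$$\mathsf P(\mathcal E)\le2\,\mathsf P\Big\{\exists h\in\mathcal H:\ \sum_i\Big(h_i'-h_i-\frac{h_i^2+h_i'^2}4\Big)\ge\frac{N\gamma_0}4\Big\}.$$

Round the values of $h$ toward zero to multiples of $\gamma_0/24$. This changes the sum by at most $N\gamma_0/8$. The rounded values on the $2N$ points are determined by the signs of $O(Nn)$ affine functions of the $d+1$ coefficients of $g$. Counting the faces of a hyperplane arrangement shows that there are at most $(C_1Nn/d)^{d+1}$ rounded vectors, with $C_1$ universal.

Condition on the $2N$ points, and swap each pair $(Y_i,Y_i')$ independently with probability $1/2$. For a fixed rounded vector, the resulting sum $Z$ satisfies $\mathsf Ee^{Z/4}\le1$, because
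$$\cosh\big((x-x')/4\big)\le e^{(x^2+x'^2)/16}.$$
Therefore, for $C$ large enough,
$$\mathsf P(\mathcal E)\le2(C_1Nn/d)^{d+1}e^{-N\gamma_0/32}\le\delta .$$

Off $\mathcal E$, each of the bets $g$ has wealth at least $e^{N\gamma_0/4}$. Following Blum & Kalai (1999), consider the bets $(1-x)g+xf$ with $f\in\mathcal B_m$ and $x=d/(N+d)$. They have prior mass $x^d$, and each has at least $(1-x)^N\ge e^{-d}$ times the wealth of $g$. The universal portfolio therefore has wealth at least
$$e^{N\gamma_0/4}\big(e(1+N/d)\big)^{-d}\ge1/\delta .$$
This proves the first assertion. Part (a) follows from Proposition 1, and part (b) follows from Proposition 1 and Fubini's theorem. ∎

### A.6 Proof of Theorem 6

Put $K=d-1$ and
$$\tau=\frac{\delta^2}{16},\quad\rho=\min\Big\{1,\frac8n\Big\},\quad s=\Big\lfloor\frac{\tau K}2\Big\rfloor,\quad N=\Big\lfloor\frac{\delta\tau s}{4\rho}\Big\rfloor,\quad r=\frac\delta{2N}.$$
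For large $d$ we have $N\ge cdn$, with $c$ depending only on $\delta$. For $S\subset[K]$ with $|S|=s$, write $\sigma_S(y)=\sum_{j\in S}y_j$. Define
$$\mathcal Y=\{y\in\mathbb R^d:\|y\|_\infty\le2/r,\ \sigma_S(y)\ge0\text{ for all such }S\},\qquad m=\frac{\tau\rho}s(1,\dots,1).$$
Then $m$ is an interior point and $\sigma_S(m)=\tau\rho$. Codewords are now $y(\omega)=e_v+z(\omega)e_d$, where $z$ is an injection from records into $[0,1]$.

Draw a uniformly random set $S$ of size $s$, and draw records from $\mathcal L_S$. Let $Q$ output $0$ with probability $1-\rho$, and otherwise one of these $s$ codewords, chosen uniformly. Let $\mathcal Q$ be the set of possible values of $Q$.

**Part (a).** The CS removes only the point $m$. It does so at time $n$ if at least two codewords have appeared and the first two match. Under $Q\in\mathcal Q$, this happens surely if $n\le8$. Otherwise it happens with probability at least $1-e^{-8}-8e^{-7}>0.99$.

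For validity, consider an i.i.d. law with mean $m$, and let $p$ be its probability of a codeword. We may assume $p>0$. Since $\sigma_S\ge0$ on $\mathcal Y$, the codewords with category in any given $S$ have total probability at most $\mathsf E\,\sigma_S(Y)=\tau\rho$.

Given that two codewords appear, the first two are i.i.d. from the conditional law of a codeword. By Lemma 2, the error probability is at most
$$\min\{1,np\}\sqrt{2\tau\rho/p}\le\sqrt{2\tau\rho n}\le\delta .$$

**Part (b).** Consider the process obtained by drawing $Q$ as above and then sampling i.i.d. from it. Suppose that the categories seen so far form a set $T$. By Lemma 3(b), the history has the same likelihood for all $S\supset T$, so $S\setminus T$ is conditionally uniform. The conditional mean $\bar y$ of the next observation thus satisfies
$$\bar y_j=\frac\rho s\quad(j\in T),\qquad \bar y_j=\frac\rho s\cdot\frac{s-|T|}{K-|T|}\le\frac\rho K\quad(j\in[K]\setminus T).$$
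If $|T|\le\tau s/2$, then for every set $S'$ of size $s$,
$$\sigma_{S'}(\bar y)\le\rho\,(|T|/s+s/K)\le\sigma_{S'}(m).$$
Also $\|m-\bar y\|_\infty\le1$. Hence $y^\dagger=m+\frac{1-r}r(m-\bar y)$ belongs to $\mathcal Y$.

Modify the process so that in each round it outputs $y^\dagger$ with probability $r$. After this has happened, or once $|T|>\tau s/2$, let it output $m$ forever. The modified process is fair at $m$.

The expected number of codewords in $N$ rounds is $N\rho$. By Markov's inequality, the two processes differ in the first $N$ rounds with probability at most
$$Nr+\frac{2N\rho}{\tau s}\le\delta.$$
Under the original process, a martingale-valid CS therefore retains $m$ through time $N$ with probability at least $1-2\delta$. Averaging over $Q$ proves (b). ∎

### A.7 Proof of Theorem 7

**Part (a).** Let $\mu=\mathsf EY$, $\Sigma=\mathsf E[YY^\top]$, and $\gamma=\gamma(Q,0)$. Define
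$$\theta=NV^{-1/2}\mu,\qquad\Gamma=NV^{-1/2}\Sigma V^{-1/2},\qquad Z=V^{-1/2}S.$$
Given $V$, the vector $Z$ has mean $\theta$ and covariance at most $\Gamma$.

*Step 1: the signal.* Write the bet $g$ of Section A.1 as $1+\lambda_*^\top y$. It is at least $1/2$ on $\mathcal Y$, so balance gives $-1/2\le\lambda_*^\top y\le\kappa/2$ on $\mathcal Y$. Since $\kappa\ge1$, (4) gives $\|\lambda_*\|\le\kappa\sqrt d$.

Put $a=\lambda_*^\top\mu$. The identity
$$\gamma=a-\mathsf E\frac{(\lambda_*^\top Y)^2}{1+\lambda_*^\top Y}$$
shows that $a\ge\gamma$ and $\lambda_*^\top\Sigma\lambda_*\le2\kappa a$. By Markov's inequality, with probability at least $0.99$,
$$\lambda_*^\top V\lambda_*\le100(\kappa^2d+2\kappa Na).$$
Let $T=N\gamma/\kappa$. Cauchy–Schwarz then gives
$$\|\theta\|^2\ge\frac{N^2a^2}{\lambda_*^\top V\lambda_*}\ge\frac{T^2}{100(d+2T)}\ge\frac C{300}\max\{\ell\sqrt d,\ \ell^2\}. \tag{9}$$
The last step uses the hypothesis on $N$ and the inequality $\ell\sqrt d\le d^{3/4}\sqrt\ell+\ell^2$.

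*Step 2: the noise.* Let $Y,Y'$ be fresh observations, so that
$$\mathsf E\|\Gamma\|_F^2=N^2\,\mathsf E(Y^\top V^{-1}Y')^2.$$
Put $V_+=V+YY^\top+Y'Y'^\top$. Let $G$ and $G_+$ be the $2\times2$ Gram matrices of $(Y,Y')$ with respect to $V^{-1}$ and $V_+^{-1}$.

The Woodbury identity gives $G_+=I-(I+G)^{-1}$, so $(G_+)_{12}=G_{12}/\det(I+G)$. The diagonal entries of $G$ are at most $1$, so $\det(I+G)\le4$.

Summing over the $N+2$ observations in $V_+$ gives
$$\sum_{i,j}(Y_i^\top V_+^{-1}Y_j)^2=\mathrm{tr}\,(I-V_+^{-1})^2\le d .$$
By exchangeability, $\mathsf E\|\Gamma\|_F^2\le16d$. Thus $\|\Gamma\|_F\le40\sqrt d$ with probability at least $0.99$.

*Step 3: the estimated bet.* Condition on a matrix $V$ for which this bound and (9) hold, and take $C$ large. Then
$$\mathrm{Var}(\theta^\top Z)\le40\sqrt d\,\|\theta\|^2,\qquad\mathsf E\|Z\|^2\le\|\theta\|^2+40d,$$
$$\mathsf E[Z^\top\Gamma Z]\le\|\Gamma\|_F\|\theta\|^2+\|\Gamma\|_F^2\le80\sqrt d\,\|\theta\|^2 .$$
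By the inequalities of Chebyshev and Markov, with probability at least $0.97$,
$$\theta^\top Z\ge\tfrac12\|\theta\|^2,\qquad\|Z\|^2\le100(\|\theta\|^2+40d),\qquad Z^\top\Gamma Z\le8000\sqrt d\,\|\theta\|^2 .$$

Condition on this event as well. Put $x=c_0/\sqrt{d+\|Z\|^2}$, and let $\xi=\lambda^\top Y$ for a fresh observation $Y$. Then
$$N\mathsf E\xi=x\,\theta^\top Z\ge\tfrac12x\|\theta\|^2,\qquad N\mathsf E\xi^2=x^2Z^\top\Gamma Z\le8000\,c_0\,x\|\theta\|^2\le\tfrac14N\mathsf E\xi .$$
For a universal $c_1>0$, it follows from (9) that
$$N\mathsf E\xi\ge c_1\min\{\|\theta\|^2/\sqrt d,\ \|\theta\|\}\ge10\ell$$
when $C$ is large enough.

*Step 4: the wealth.* Since $|\xi|\le1/2$, we have
$$\mathsf E(1+\xi)^{-1}\le1-\mathsf E\xi+2\mathsf E\xi^2\le1-\tfrac12\mathsf E\xi.$$
The final wealth $W$ therefore satisfies $\mathsf E[1/W]\le e^{-5\ell}$, and so $\mathsf P\{W<1/\delta\}\le e^{-5}<0.01$. The failure probabilities in the four steps sum to less than $0.1$.

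**Part (b).** Put $\epsilon=c_2d^{-1/4}$ for a small constant $c_2$. Declare each coordinate *heavy* or *light*, independently with probability $1/2$. Assign weights to the vertices $\pm e_j$ in two experiments:

- A heavy coordinate gives weight $1/2$ to each of $\pm e_j$ in both experiments.
- In the null experiment, a light coordinate gives weight $\epsilon/2$ to each of $\pm e_j$.
- In the alternative experiment, a light coordinate gives weight $\epsilon$ to $s_je_j$, where $s_j$ is a random sign.

Normalizing the weights gives a random law. In the null experiment it has mean zero.

Draw independent Poisson counts with these weights as means, and let $(a,a')$ be the counts of $\pm e_j$. Their probabilities in the two experiments agree when $a+a'\le1$. Otherwise they differ by at most $\epsilon^{a+a'}/(a!\,a'!)$. The null probability is at least $2^{-a-a'}/(2e\,a!\,a'!)$. The $\chi^2$ divergence per coordinate is thus at most
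$$2e\sum_{k\ge2}\frac{(4\epsilon^2)^k}{k!}=O(\epsilon^4).$$
For small $c_2$, the two count vectors are within total variation distance $0.1$.

The total count is at least $N$ with probability $1-o(1)$. Ordering the points at random, as in Section A.4, shows that the two laws of $N$ observations are within distance $0.1+o(1)$.

With probability $1-o(1)$, at least $d/4$ coordinates are light. The total weight is at most $d$, so the alternative law $Q$ then gives probability at least $\epsilon/4$ to the light vertices. The bet $f(y)=1+\sum_{j\text{ light}}s_jy_j$ equals $2$ on those vertices and $1$ on the heavy ones. Hence $\gamma(Q,0)\ge\epsilon/12$, and $N\gamma(Q,0)\ge cd^{3/4}$.

An i.i.d.-valid CS contains $0$ at time $N$ with probability at least $3/4$ in the null experiment. It therefore does so with probability at least $0.65-o(1)$ in the alternative experiment. Averaging gives a law $Q$ with both required properties. ∎
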